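# Impartial Selection of Correlated Equilibria: A Uniqueness Theorem and a Complexity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A game usually has many correlated equilibria (CE), and multi-agent training methods choose among them by maximizing an index such as Gini impurity or Shannon entropy. We ask which choices are principled and whether they scale. Call a selection rule *impartial* if it never passes over an equilibrium that is more uniform, in the sense of majorization, than the one it selects. Call it *separable* if, when the players face two unrelated games at once, it selects in each independently and as it would alone. For every fixed number n ≥ 2 of players, we prove that maximum entropy is the only impartial and separable rule for exact CE. No continuity or objective function is assumed. For exact coarse correlated equilibria (CCE) no such rule exists. We then show that, unless NP = RP, no impartial rule can be sampled in polynomial time in polymatrix games or in two-player extensive form games. This persists for CCE at a small constant approximation. For exact equilibria, the same barrier applies to every rule that depends only on the equilibrium polytope.

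## 1. Introduction

Correlated equilibrium (Aumann, 1974) is an attractive target for training agents in n-player, general-sum games. The equilibria form a convex polytope, and a point of it can often be found quickly. However, agents must still agree on which point to use. Marris et al. (2021) asked which rules allow a unique choice. They proposed the Maximum Gini (Coarse) Correlated Equilibrium, MG(C)CE, as a cheaper relative of the Maximum Entropy version, ME(C)CE (Ortiz et al., 2007). They used it as a meta-solver in Joint Policy-Space Response Oracles (JPSRO) and expected it to scale to large problems.

Two questions remain. Every strictly concave index gives a unique solution, so is there a reason to prefer one? And can the preferred solution be computed when the payoff table is too large to write down?

In this work we answer both questions for whole classes of rules. Our main result is that two axioms determine the selected CE of every game. The first is a weak form of the principle of insufficient reason, which Gini, Shannon and all other symmetric strictly concave indices obey. The second says that unrelated games are treated as unrelated. Only MECE satisfies both. We then show that the first axiom alone makes selection NP-hard, under randomized reductions, in succinct games.

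Section 2 defines selection rules and the axioms. Section 3 gives the uniqueness theorem and its counterparts for CCE. Section 4 gives the complexity barrier, a sharp threshold for black-box games, and a tractable rule with weaker guarantees. Section 5 discusses the consequences for JPSRO. Complete proofs are in the appendices.

An important area of related work is the axiomatic study of entropy (Shore and Johnson, 1980; Paris and Vencovská, 1990; Csiszár, 1991). Those results concern rules defined on general linear constraints, and they use locality and regularity conditions that we do not need. Closer to our argument are the characterization of Gibbs states by complete passivity (Lenard, 1978; Pusz and Woronowicz, 1978) and that of entropy by majorization with correlated catalysts (Müller and Pastena, 2016). Theorem 3 adapts the passivity argument. That argument does not give Theorem 1, because a player who faces two games can use the recommendation in one to deviate in the other. We also borrow the idea that independent noise can turn a gap in means into a dominance relation (Pomatto et al., 2020). In games, Sandomirskiy et al. (2025) use a separability axiom to characterize Nash and logit equilibria. Brandl (2026) characterizes the whole set of CEs, rather than a point in it.

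Another area of related work is equilibrium computation. Some CE of a polymatrix game can be found in polynomial time (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015), as can some CCE of an extensive form game (Farina and Pipis, 2024). Finding a CE is PPAD-complete in general polytope games (Anagnostides et al., 2026). Hardness of selection is known for particular objectives, such as welfare (von Stengel and Forges, 2008; Barman and Ligett, 2015), and for particular Nash selection procedures (Goldberg et al., 2013). Our lower bounds do not refer to an objective or a procedure.

## 2. Preliminaries

This section introduces the equilibrium concepts and the properties of rules that we study.

### 2.1 Correlated Equilibrium

A finite game $G$ gives each player $p$ an action set $\mathcal A_p$ and a real payoff function $G_p$ on $\mathcal A=\prod_p\mathcal A_p$. We call elements of $\mathcal A$ *outcomes*. In an extensive form game the actions are whole deterministic policies.

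For $\epsilon\ge0$, a distribution $\sigma$ on $\mathcal A$ is an $\epsilon$-CE if, for all $p,a_p,a_p'$,

$$\sum_{a_{-p}}\sigma(a_p,a_{-p})\big[G_p(a_p',a_{-p})-G_p(a_p,a_{-p})\big]\le\epsilon .$$

It is an $\epsilon$-CCE if, for all $p$ and $a'_p$, the sum of the left side over $a_p$ is at most $\epsilon$. Each set is a nonempty polytope. We drop $\epsilon$ when it is zero.

### 2.2 Selection Rules

Fix one of these concepts. A *rule* $f$ assigns to each game $G$ a point $f(G)$ of its polytope. The maximum entropy rule maximizes $H(\sigma)=-\sum_a\sigma(a)\log\sigma(a)$. The maximum Gini rule maximizes $1-\sum_a\sigma(a)^2$.

Say that $\sigma'$ is *flatter* than $\sigma$ if $\sigma'\ne\sigma$ and $\sigma'$ is a convex combination of vectors obtained by permuting the entries of $\sigma$. Every symmetric concave index then rates $\sigma'$ at least as highly as $\sigma$.

**Impartiality.** No equilibrium of $G$ is flatter than $f(G)$.

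Maximizing any symmetric strictly concave index is impartial. The axiom itself never compares two games, and it is silent whenever such indices disagree.

For games $G,K$ with the same players, let $G\otimes K$ be the game in which each player chooses an action in both and receives the sum of the two payoffs.

**Separability.** $f(G\otimes K)=f(G)\times f(K)$.

Finally, $f$ is a *polytope rule* if $f(G)=f(K)$ whenever $G$ and $K$ have the same action sets and the same polytope. MG(C)CE, ME(C)CE and the centroid are polytope rules. Maximum welfare is not.

## 3. Uniqueness of Maximum Entropy

In this section we determine which rules satisfy both axioms. The proofs are in Appendix A.

### 3.1 Correlated Equilibria

**Theorem 1 (Uniqueness).** *Fix $n\ge2$. A rule that selects an exact CE in every finite $n$-player game is impartial and separable if and only if it is MECE.*

A small example shows how Gini fails. Take a biased matching pennies game whose only CE has both players mixing $(\tfrac23,\tfrac13)$ independently. Let the same two players play it twice at once. The product distribution has 16 cells. Perturb it by adding or subtracting a small amount in each cell, according to the parity of the four actions. No incentive constraint changes, because each term of a constraint sums out at least one of the opponent's actions. The derivative of $\frac12\sum_a\sigma(a)^2$ in this direction is $(\frac23-\frac13)^4\ne0$. So MGCE correlates the two games.

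*Proof sketch.* Impartiality provides a Lagrange multiplier $\Gamma$ that increases with the probability of an outcome. We combine $G$ with two zero-sum games whose log-probabilities are spread evenly over a long interval. Parity perturbations force a fourth-order difference of $\Gamma$ to vanish, so $\Gamma$ cannot concentrate its growth at the ends of the interval. Averaging over the zero-sum games then makes $\Gamma$ almost affine in the log-probabilities of $f(G)$. This yields the optimality condition for Shannon entropy.

Both axioms are needed. MGCE is impartial but not separable. Maximizing entropy plus welfare is separable, but it is not impartial, since it rejects the uniform CE of a pure coordination game.

### 3.2 Coarse and Approximate Equilibria

Under a CCE, a player's negative regret in one game can pay for positive regret in another. This makes the axioms incompatible.

**Theorem 2 (No Coarse Analogue).** *For every $n\ge2$, no rule that selects an exact CCE in every finite $n$-player game is both impartial and separable.*

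The conflict disappears if the two games have different players. Let $G\sqcup K$ denote the two games played side by side by disjoint groups.

**Theorem 3 (Separate Populations).** *Fix $\epsilon\ge0$ and consider rules for $\epsilon$-CE, or for $\epsilon$-CCE, on finite games with any number of players. Maximum entropy is the only impartial rule that satisfies $f(G\sqcup K)=f(G)\times f(K)$ for all $G,K$.*

## 4. Complexity of Selection

A correlation device only needs to draw an outcome, so we require very little of an algorithm. It *samples $f$ with error $\eta$* if, given $G$, it outputs an outcome whose law is within total variation distance $\eta$ of $f(G)$. Payoffs in this section are rational and lie in $[0,1]$. Separability is not assumed. The proofs are in Appendix B.

We use two classes of succinct games. In a *polymatrix game*, each payoff is a sum of terms that involve two players. A *one-round game* is a two-player extensive form game in which chance gives each player a private signal and each then takes one action.

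### 4.1 Impartial Rules

**Theorem 4 (Hardness of Impartiality).** *There are constants $\epsilon_0>0$ and $\Delta$ such that the following holds for every $\epsilon\in[0,\epsilon_0]$. Unless NP = RP, no impartial rule can be sampled in polynomial time with error $1/2$ for any of:*

1. *$\epsilon$-CE or $\epsilon$-CCE of polymatrix games with two actions per player and degree at most $\Delta$;*
2. *$\epsilon$-CCE of one-round games;*
3. *exact CE of one-round games.*

### 4.2 Polytope Rules

One might give up uniformity and search for a more convenient objective. For exact equilibria, no objective that ignores the payoffs can help. The next theorem assumes no symmetry or convexity of the rule.

**Theorem 5 (Hardness of Polytope Rules).** *Unless NP = RP, no polytope rule for exact CE or exact CCE can be sampled in polynomial time with error $1/4$. This holds in polymatrix games with at most eight actions per player, and also in one-round games.*

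In the hard instances the polytope is a line segment. One endpoint is obvious and the other encodes a satisfying assignment. After the actions are renamed at random, the polytope does not reveal which is which.

### 4.3 Black-Box Games

In empirical games, payoffs come from a simulator. A query names an outcome and returns its payoffs. For $\epsilon>0$, some $\epsilon$-CE of an $n$-player, two-action game can be found with $\mathrm{poly}(n,1/\epsilon)$ randomized queries (see Hart and Nisan, 2018). Impartial selection has a sharp threshold, with no complexity assumption.

**Theorem 6 (Query Threshold).** *Consider $\epsilon$-CE or $\epsilon$-CCE of $n$-player games with two actions per player. If $\epsilon\ge1/2$, every impartial rule selects the uniform distribution. For each fixed $\epsilon<1/2$, sampling any impartial rule with error $(1-2\epsilon)/2$ requires $2^{\Omega(n)}$ queries.*

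### 4.4 A Tractable Rule

Uniqueness and the usual invariances are not the source of the hardness.

**Proposition 7 (Invariant Selection).** *Polymatrix games admit a rule for exact CE that commutes with renaming players and actions, is unchanged by positive affine transformations of each player's payoff, and can be sampled exactly in expected polynomial time.*

## 5. Discussion

MG(C)CE is a polynomial-time quadratic program when the payoff table is explicit, and JPSRO converges to some equilibrium of the full game (Marris et al., 2021). Our results limit how these facts can be combined. In one-round games, exact best responses take polynomial time. A polynomial number of JPSRO iterations with a polynomial-time meta-solver is therefore a polynomial-time sampler. By Theorem 4, unless NP = RP, such a run cannot in general approach the MGCCE of the full game, or any other impartial selection.

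The axioms also bear on the choice of correlation device. CE admits an impartial rule that respects independent games among the same players, whereas CCE does not.

There are limits to these conclusions. The lower bounds concern the worst case. Impartiality counts duplicate actions as distinct, so it is unsuitable when invariance to duplicates is required. Separability asks for the correct marginals and also for independence. We do not know whether Theorem 1 holds if only the marginals are prescribed.

## 6. Conclusions

We have shown that impartiality and separability single out maximum entropy among all rules for selecting an exact CE, already for two players. Unless NP = RP, neither impartial rules nor exact polytope rules can be sampled efficiently in two standard classes of succinct games. A scalable selection method for these classes must give up impartiality and, if it is exact, must use information beyond the equilibrium polytope.

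## Appendix A. Proofs of Uniqueness

### A.1 Downhill Transfers

Let $e_o$ be the unit vector of outcome $o$. A *downhill transfer* at $\sigma$ is a vector $e_{o'}-e_o$ with $\sigma(o)>\sigma(o')$.

**Lemma 1.**

*(a) If $\delta$ is a nonempty positive combination of downhill transfers, then $\sigma+t\delta$ is flatter than $\sigma$ for all small $t>0$.*

*(b) Let $\sigma$ lie in a polytope $P$ of distributions, none of which is flatter than $\sigma$. Then there is a real function $\Gamma$ on outcomes such that*

$$\sigma(o)>\sigma(o')\ \Longrightarrow\ \Gamma(o)>\Gamma(o'),\tag{1}$$

$$\Gamma\cdot(\sigma'-\sigma)\ge0\quad\text{for all }\sigma'\in P.\tag{2}$$

*Proof.* (a) Swapping the entries $o$ and $o'$ adds a positive multiple of $e_{o'}-e_o$ to $\sigma$. So for small $t$, the vector $\sigma+t\delta$ is a convex combination of $\sigma$ and such swaps. It differs from $\sigma$ because $\sigma\cdot\delta<0$.

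(b) If there are no downhill transfers, take $\Gamma=0$. Otherwise their convex hull is compact. By (a), it is disjoint from the cone generated by $P-\sigma$, which is closed because $P$ is a polytope. Strict separation gives a $\Gamma$ that is nonnegative on the cone and negative on every downhill transfer. ∎

### A.2 Combined Games

**Lemma 2.** *The two marginals of a CE of $G\otimes K$ are CEs of $G$ and $K$. The product of a CE of $G$ and a CE of $K$ is a CE of $G\otimes K$.*

*Proof.* The gain from replacing a recommendation $(a_p,b_p)$ by $(a_p',b_p')$ is the sum of a $G$-term and a $K$-term. Taking $b'_p=b_p$ and summing over $b_p$ gives the CE constraint for the $G$-marginal. The other marginal is symmetric. Under a product distribution, each term is a nonnegative multiple of a gain in one of the two games, so it is nonpositive. ∎

Let $x$ be a distribution with full support on a finite set. In the game $M_x$, players 1 and 2 each choose an element of the set. If both choose $a$, player 2 pays $1/x(a)$ to player 1. Otherwise nothing is paid. Any other players have one action and payoff zero.

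**Lemma 3.** *The only CE of $M_x$ is $x\times x$.*

*Proof.* The product is a Nash equilibrium. Now take any CE.

Suppose a recommendation gives player 1 the belief $y$ about the opponent's action. Player 1 then expects at least $\max_a y(a)/x(a)$. This maximum is at least 1, with equality only if $y=x$.

Similarly, player 2 with belief $y$ expects to pay at most $\min_a y(a)/x(a)$. This minimum is at most 1, with equality only if $y=x$.

The expected payment is therefore 1, and every belief that arises equals $x$. ∎

Write an outcome of $G\otimes M_x\otimes M_x$ as $(\omega,z)$ with $z=(z_1,z_2,z_3,z_4)$. Here $z_1,z_2$ are the actions of players 1 and 2 in the first copy of $M_x$, and $z_3,z_4$ are their actions in the second. Given $z,z'$ and $J\subseteq\{1,2,3,4\}$, let $z^J$ agree with $z'$ on $J$ and with $z$ elsewhere.

**Lemma 4.** *Adding any multiple of $\delta=\sum_J(-1)^{|J|}e_{(\omega,z^J)}$ to a vector changes neither its total mass nor the left side of any CE constraint of $G\otimes M_x\otimes M_x$.*

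*Proof.* Summing $\delta$ over any one coordinate $z_i$ gives zero, so the total mass is unchanged. A constraint of player $p$ is a sum of three terms, one for each component game. The coefficients of a term depend only on $p$'s own actions and on the actions in that component.

For each term, there is a copy of $M_x$ other than its component. That copy contains an action $z_i$ that does not belong to $p$. The coefficients of the term do not depend on $z_i$, so the term vanishes on $\delta$. ∎

### A.3 Proof of Theorem 1

Entropy is symmetric and strictly concave, so MECE is impartial. The entropy of a joint distribution is at most the sum of the entropies of its two marginals, with equality only for a product. Together with Lemma 2, this shows that MECE is separable.

Conversely, let $f$ be impartial and separable. Put $\pi=f(G)$ and let $q$ be the MECE of $G$. Suppose for a contradiction that $d=q-\pi\neq0$.

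**Step 1: constants.** Let $\ell(\omega)=\log\pi(\omega)$ on the support of $\pi$, and let $\ell(\omega)=-L$ elsewhere. We choose $L$ so that $\ell\ge-L$ everywhere and

$$\sum_\omega d(\omega)\ell(\omega)<0.\tag{3}$$

If $q$ has mass outside the support of $\pi$, every large $L$ works. Otherwise the sum equals $H(\pi)-H(q)-\mathrm{KL}(q\Vert\pi)$, which is negative.

Choose a small $h>0$ with $e^h$ rational, and define integers

$$m(\omega)=\begin{cases}\lceil\ell(\omega)/h\rceil & \text{if } d(\omega)\ge0,\\ \lfloor\ell(\omega)/h\rfloor-1 & \text{if } d(\omega)<0.\end{cases}$$

Since $|h\,m(\omega)-\ell(\omega)|\le2h$, inequality (3) lets us take $h$ small enough that

$$c:=-\sum_\omega d(\omega)m(\omega)>0.$$

Put $m_0=\max_\omega|m(\omega)|$. These constants are now fixed. Let $r$ be a large multiple of 4 with $hr/4\ge L+h$, and put $R=r+1$.

**Step 2: the auxiliary games.** Choose $N$ so that $n_k=Ne^{-hk}$ is a positive integer for $k=0,\dots,r$. Take $n_k$ actions of *class* $k$, and give each of them probability $x(a)=1/(Rn_k)$. Then $x(a)$ is proportional to $e^{hk}$, and every class has total probability $1/R$.

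By separability and Lemma 3,

$$\sigma:=f(G\otimes M_x\otimes M_x)=\pi\times x\times x\times x\times x .$$

Let $S(z)$ be the sum of the four classes in $z$. On the support of $\sigma$, the number $\log\sigma(\omega,z)$ equals a constant plus the *level*

$$\lambda(\omega,z)=\ell(\omega)+hS(z).$$

Take $\Gamma$ from Lemma 1(b). Let $\Gamma_{\min}$ and $\Gamma_{\max}$ be its extreme values on the support of $\sigma$. By (1), $V=\Gamma_{\max}-\Gamma_{\min}$ is positive.

Let $g(t)$ be the largest value of $\Gamma$ on supported outcomes of level at most $t$, or $\Gamma_{\min}$ if there are none. The function $g$ is nondecreasing, and its total increase is $V$. By (1),

$$g(\lambda(o)-h)\le\Gamma(o)\le g(\lambda(o))\quad\text{if }\sigma(o)>0,\tag{4}$$

$$\Gamma(o)\le g(t)\ \text{ for all }t\quad\text{if }\sigma(o)=0.\tag{5}$$

**Step 3: $g$ grows in the middle of its range.** Put $g_-=g(hr/4)$, $g_+=g(15hr/4)$ and $V_0=g_+-g_-$. We claim that

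$$V\le15V_0.\tag{6}$$

Let $\pi(\omega)>0$, and let $\delta$ be as in Lemma 4. All outcomes involved in $\delta$ have positive probability, so $\sigma\pm t\delta$ are CEs for small $t$. By (2),

$$\sum_J(-1)^{|J|}\,\Gamma(\omega,z^J)=0.\tag{7}$$

By (1), the value $\Gamma_{\max}$ is attained at an outcome $(\omega,z)$ whose four classes all equal $r$. Choose $z'$ with all four classes equal to $r/2$. For $J\ne\emptyset$, the level of $(\omega,z^J)$ lies in $[hr/2-L,\ 7hr/2]$. By (4), the value of $\Gamma$ there lies in $[g_-,g_+]$.

Equation (7) writes $\Gamma_{\max}$ as a sum of eight such values minus seven others. Hence $\Gamma_{\max}\le g_++7V_0$.

The value $\Gamma_{\min}$ is attained at a supported outcome whose four classes are all 0. The same choice of $z'$ puts the other fifteen levels in the same interval, so $\Gamma_{\min}\ge g_--7V_0$. This proves (6).

**Step 4: averaging.** Let $b$ be the law of $S(z)$ when the four coordinates are drawn independently from $x$. It is the convolution of four uniform distributions on $\{0,\dots,r\}$. We use two bounds:

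$$|b(j+1)-b(j)|\le R^{-2}\ \text{ for all } j,\qquad b(j)\ge\frac1{384R}\ \text{ for }\frac r4\le j\le\frac{15r}4.\tag{8}$$

The first holds for the convolution of two uniform distributions and is preserved by further convolution. For the second, $b$ is unimodal and symmetric about $2r$, and

$$b(r/4)=\binom{r/4+3}{3}R^{-4}\ge\frac{(R/4)^3}{6R^4}.$$

For integers $m$, define $\varphi(m)=\sum_jb(j)\,g(h(m+j))$ and $D(m)=\varphi(m+1)-\varphi(m)$. Put $u(j)=g(h(j+1))-g(hj)$. These numbers are nonnegative and sum to $V$, and

$$D(m)=\sum_jb(j-m)\,u(j).$$

By (6) and (8),

$$D(0)\ge\frac{V_0}{384R}\ge\frac{V}{5760R},\qquad |D(m+1)-D(m)|\le\frac V{R^2}.$$

It follows that, for $|m|\le m_0$,

$$|\varphi(m)-\varphi(0)-mD(0)|\le m_0^2V/R^2.\tag{9}$$

**Step 5: contradiction.** By Lemma 2, $q\times x\times x\times x\times x$ is a CE. So (2) gives

$$0\le\sum_\omega d(\omega)\,\mathbb E_z\Gamma(\omega,z).$$

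If $d(\omega)>0$, then (4) and (5) give $\mathbb E_z\Gamma(\omega,z)\le\varphi(m(\omega))$. If $d(\omega)<0$, then $\pi(\omega)>0$ and $h\,m(\omega)\le\ell(\omega)-h$. In that case (4) gives $\mathbb E_z\Gamma(\omega,z)\ge\varphi(m(\omega))$.

Using (9), $\sum_\omega d(\omega)=0$ and $\sum_\omega|d(\omega)|\le2$, we obtain

$$0\le\sum_\omega d(\omega)\varphi(m(\omega))\le V\left(-\frac{c}{5760R}+\frac{2m_0^2}{R^2}\right).$$

The constants $c$ and $m_0$ do not depend on $r$, so the right side is negative for large $r$. Hence $\pi=q$. ∎

### A.4 Proof of Theorem 2

In $G$, players 1 and 2 each choose a bit, and both receive 1 if the bits match and 0 otherwise. The uniform distribution is a CCE and is flatter than every other distribution, so an impartial rule selects it.

In $K$, player 1 receives 1 for the action *good* and 0 for the action *bad*. The only CCE plays *good*. Players not mentioned in a game have one action and payoff zero.

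Separability makes $f(G\otimes K)$ uniform on the four outcomes $(i,j,\text{good})$. Move mass $1/8$ from $(0,1,\text{good})$ to $(0,0,\text{bad})$, and mass $1/8$ from $(1,0,\text{good})$ to $(1,1,\text{bad})$. The result is flatter.

Each bit is still uniform, so the values of all fixed deviations are unchanged. Player 1's payoff is unchanged and player 2's payoff has increased. The result is therefore a CCE, which contradicts impartiality. ∎

### A.5 Proof of Theorem 3

Each constraint of $G\sqcup K$ involves only one of the two marginals. So a distribution is an equilibrium exactly when both marginals are. As in A.3, maximum entropy then has both properties.

Conversely, let $f$ have both properties. Put $\pi=f(G)$, let $q$ be the maximum entropy equilibrium, and suppose $d=q-\pi\ne0$. Write $d_+$ and $d_-$ for the positive and negative parts. The proof of (3) shows that

$$\prod_\omega\pi(\omega)^{d_+(\omega)}<\prod_\omega\pi(\omega)^{d_-(\omega)},\tag{10}$$

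where $0^0=1$. This strict inequality persists for nearby vectors with the same sign pattern as $d$.

Consider the space of vectors that sum to zero and vanish wherever $d$ does. Surround $d$ by a small simplex with rational vertices in this space. This writes $d=\sum_jc_jd^j$, where $c_j>0$ and each $d^j$ is rational and satisfies (10). After rescaling, we may assume that each $d^j$ is integral and that the entries of $d^j_+$ sum to a common number $N$.

Let $\alpha^j\in\mathcal A^N$ list each $\omega$ exactly $d^j_-(\omega)$ times, and let $\beta^j$ list it $d_+^j(\omega)$ times. In the union of $N$ disjoint copies of $G$, the rule selects $\pi^{\times N}$. By (10), $e_{\beta^j}-e_{\alpha^j}$ is a downhill transfer there, and so are its cyclic shifts.

Let $\delta^j$ be the sum of the $N$ shifts. Every marginal of $\delta^j$ equals $d^j$. For small $t>0$, the vector $\pi^{\times N}+t\sum_jc_j\delta^j$ is flatter than $\pi^{\times N}$ by Lemma 1(a). All its marginals equal $(1-t)\pi+tq$, so it is an equilibrium. This contradicts impartiality. ∎

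## Appendix B. Proofs of Hardness

### B.1 Loss Games

A *loss game* has payoffs $G_p=1-\ell_p$ with $0\le\ell_p\le1$. Each player also has a *safe* action, which gives loss zero whatever the others do. An outcome is *lossless* if all losses vanish there.

**Lemma 5.** *The $\epsilon$-CCE polytope of a loss game is*

$$P_\epsilon=\{\sigma:\ \mathbb E_\sigma\ell_p\le\epsilon\text{ for all }p\}.$$

*This is also the $\epsilon$-CE polytope if $\epsilon=0$ or if each player has two actions. If there are at least $W$ lossless outcomes, an impartial selection from $P_\epsilon$ gives every outcome probability at most $1/W$.*

*Proof.* A fixed deviation gains at most $\mathbb E_\sigma\ell_p$, and the safe action gains exactly this. With two actions, the only CE constraint that can be violated is the one for switching to the safe action, and its gain is again $\mathbb E_\sigma\ell_p$. The set $P_0$ consists of the mixtures of lossless outcomes. These outcomes are pure Nash equilibria, so every point of $P_0$ is a CE. Every CE is a CCE, which gives the reverse inclusion.

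Now let $w$ be lossless and suppose $\sigma(o)>\sigma(w)$. Moving a little mass from $o$ to $w$ increases no expected loss, and it gives a flatter distribution. So under an impartial selection, $\sigma(o)\le\sigma(w)$ for every $o$ and every lossless $w$. Summing over $W$ lossless outcomes proves the last claim. ∎

Below, $H_2$ denotes binary entropy in bits. For $\gamma\le1/2$, a set of size $N$ has at most $2^{H_2(\gamma)N}$ subsets of size at most $\gamma N$.

### B.2 Proof of Theorem 4

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta_0$ and $0<b<a<1$ for which the following problem is NP-hard. Given a graph with $k$ vertices and degree at most $\Delta_0$, distinguish whether its largest independent set has size at least $ak$ or at most $bk$.

Put $\theta=(a-b)/2$, $t=\lceil3/\theta\rceil$ and $\Delta=t\Delta_0$. Following the amplification idea of Jerrum et al. (1986), replace each vertex by $t$ copies, and join all copies of adjacent vertices. The new graph $X$ has $N=tk$ vertices and degree at most $\Delta$.

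**The games.** In the polymatrix game, each vertex of $X$ is a player who chooses a bit. Choosing 1 incurs loss $1/\Delta$ for each neighbour who also chooses 1. An outcome is the set $I$ of vertices choosing 1, and we write $I'=I$.

In the one-round game, chance draws uniformly an ordered pair $(i,j)$ of equal or adjacent vertices. Player 1 sees $i$, player 2 sees $j$, and each chooses a bit. A player who chooses 1 loses 1 in two cases: the vertices are adjacent and the opponent chooses 1, or the vertices are equal and the opponent chooses 0. An outcome is a pair $(I,I')$ of vertex sets.

Both are loss games, in which always choosing 0 is safe. In both, an outcome is lossless if $I=I'$ is independent. Lemma 5 covers all the cases in the theorem.

Define the *defect* of an outcome as $|I\triangle I'|$ plus the number of ordered adjacent pairs in $I\times I'$. Under any $\sigma\in P_\epsilon$, the expected defect is at most $2\epsilon(\Delta+1)N$ in either game.

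Choose a constant $\gamma\in(0,1/2)$ with $\Delta\gamma t<\theta$ and $H_2(\gamma)\le1/t$. Put $\epsilon_0=\gamma/(8(\Delta+1))$. For $\epsilon\le\epsilon_0$, Markov's inequality shows that the defect is at most $\gamma N$ with probability at least $3/4$.

**Decoding.** Suppose the original graph has an independent set of size at least $ak$. Every subset of its copies gives a lossless outcome. By Lemma 5, an impartial rule gives each outcome probability at most $2^{-tak}$.

Let $U$ be the set of original vertices that have a copy in $I$. Count the outcomes with defect at most $\gamma N$ and $|U|\le(a-\theta)k$ by choosing $U$, then $I$, then $I\triangle I'$. There are at most

$$2^k\cdot2^{t(a-\theta)k}\cdot2^{H_2(\gamma)N}\le2^{(ta-1)k}$$

of them. Their total probability is at most $2^{-k}$.

So with probability at least $3/4-2^{-k}$, the defect is at most $\gamma N$ and $|U|>(a-\theta)k$. In this event, $I$ spans at most $\Delta\gamma N<\theta k$ edges, and hence so does $U$. Deleting one endpoint of each edge leaves an independent set of size greater than $bk$.

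A sampler with error $1/2$ therefore finds such a set with probability at least $1/8$ when $k\ge3$. In the other case of the gap problem, no such set exists. Repeating the sampler gives NP = RP. ∎

### B.3 Proof of Theorem 5

Valiant and Vazirani (1986) showed the following. If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then NP = RP. We may assume that the formula has at least two clauses and that every variable occurs in it.

Give each clause an action *sleep*, together with one action for each satisfying assignment of its variables. This makes at most eight actions. An action is *awake* if it is not *sleep*. An awake action *conflicts* with another action if the latter is *sleep* or the two disagree on a variable.

In the polymatrix game, each clause is a player. An awake player's loss is the fraction of other players whose actions conflict with it. In the one-round game, each player is privately given an independent uniform clause and chooses one of its actions. An awake player loses 1 if the opponent's action conflicts with it. In both games, sleeping is safe.

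In a lossless outcome, if one decision is awake then all decisions are awake and agree. So there are exactly two lossless outcomes. In $u$, everyone always sleeps. In $w$, everyone follows the satisfying assignment. By Lemma 5, the CE and CCE polytopes both equal the segment between $e_u$ and $e_w$.

The last step resembles Rabin's (1979) reduction from factoring to square roots. Rename the actions at every decision point by an independent uniform permutation. Since $u$ and $w$ differ at every decision point, the renamed pair $(u,w)$ has the same law as $(w,u)$.

A polytope rule depends only on the unordered pair. The expected probability that it assigns to $w$ is therefore $1/2$. A sampler with error $1/4$ returns $w$ with probability at least $1/4$, and undoing the renaming reveals the assignment. ∎

### B.4 Proof of Theorem 6

Under the uniform distribution, each recommendation has probability $1/2$. Every CE or CCE gain is therefore at most $1/2$. The uniform distribution is flatter than every other, which proves the first claim.

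Now fix $\epsilon<1/2$. Choose $\theta\in(\epsilon,1/2)$ with $1-\epsilon/\theta\ge\frac34(1-2\epsilon)$. Choose $\gamma>0$ with $\gamma<(1-H_2(\theta))(1-\gamma)$. Put $k=\lfloor\gamma n\rfloor$ and $m=n-k$.

Draw a uniform secret $z\in\{0,1\}^k$. The first $k$ players never incur a loss, and we call their actions the *prefix*. Each remaining player loses 1 exactly when that player chooses 1 and the prefix differs from $z$.

The $2^m$ outcomes with prefix $z$ are lossless. So an impartial rule gives every outcome probability at most $2^{-m}$. The outcomes in which at most $\theta m$ of the last $m$ players choose 1 have total probability at most

$$2^{k+H_2(\theta)m-m}=o(1).$$

Every other outcome with a wrong prefix has total loss above $\theta m$. The expected total loss is at most $\epsilon m$, so these outcomes have probability at most $\epsilon/\theta$. The prefix thus equals $z$ with probability at least $\frac34(1-2\epsilon)-o(1)$.

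A sampler with the stated error outputs the prefix $z$ with probability at least $\frac14(1-2\epsilon)-o(1)$. Until it queries that prefix, its answers are those of the fixed game in which every prefix is wrong. With $Q$ queries, it can therefore succeed with probability at most $(Q+1)2^{-k}$. Hence $Q=2^{\Omega(n)}$. ∎

### B.5 Proof of Proposition 7

Jiang and Leyton-Brown (2015) give a deterministic polynomial-time algorithm that returns an exact rational CE of polynomial support in any polymatrix game.

Each payoff function decomposes uniquely into a constant, one-variable terms and two-variable terms, where every term has mean zero in each of its variables. This decomposition can be computed in polynomial time. For each player, remove the constant. Then divide by the largest absolute entry among the remaining terms, unless they all vanish. This normalization preserves the CE polytope, removes positive affine transformations, and commutes with renaming.

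Next, rename the players and their actions uniformly at random. Run the algorithm, sample its output, and undo the renaming. The law of the result is an average of CEs, so it is a CE. Averaging over all renamings makes this law commute with each of them. Uniform permutations and rational distributions can be sampled exactly in expected polynomial time. ∎
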